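\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof: }]}{\hfill\rule{2mm}{2mm}\end{trivlist}}

\def\N{{\mathbf N}}
\def\R{{\cal R}}
\def\p{{\mathbf{p}}}
\def\C{\overline C}
\def\D{\overline D}
\def\paths{{\cal P}}

\begin{document}

\title{A Short Proof of the Price of Anarchy Bound\\ for Bicriteria Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a bicriteria routing game, a player pays for both the congestion and the length of its path.
Busch and Kannan bounded the price of anarchy of pure equilibria in two such games.
We prove both bounds by direct counting, in their setting of unweighted players
who choose paths in a simple graph with $n$ nodes:
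\begin{itemize}
\item
{\em Max games.}
We recover the bound $O(L+\log n)$, where $L$ is the length of the longest available path.
\item
{\em Sum-bucket games.}
Their main theorem gives the bound $O(\C^*\D^*\log^2 n/(\C^*+\D^*))$,
where $\C^*$ and $\D^*$ are the normalized congestion and length of an optimal routing.
Two double counts give the stronger bound $6(\C^*\D^*+\lg n)/(\C^*+\D^*)$.
The term $\C^*\D^*$ is necessary up to a constant factor,
and the term $\lg n$ up to a factor $O(\log\log n)$.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{section:intro}

The time needed to send packets along fixed paths is governed by two quantities:
the congestion $C$ of the busiest edge, and the length $D$ of the longest path.
Each is a lower bound, and time $O(C+D)$ is achievable~\cite{LMR94}.
This led Busch and Kannan~\cite{BK08} to study games in which every packet belongs to a selfish player,
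whose cost combines the congestion $C_i$ and the length $D_i$ of its own path.

The loss caused by selfishness is measured by the {\em price of anarchy} ($PoA$)~\cite{KP99},
the ratio between the social costs of a worst equilibrium and of an optimal routing.
Our purpose is to give a short proof of the main theorem of~\cite{BK08},
which bounds this ratio in sum-bucket games.
Throughout, equilibria are pure, players are unweighted,
and strategies are simple paths in a simple graph with $n$ nodes.
Our proofs use no outside results.

\subsection{Max Games}

In a max game, player $i$ pays $\max(C_i,D_i)$.
Theorem 3.5 of~\cite{BK08} states that $PoA=O(L+\log n)$,
where $L$ is the length of the longest available path.
We reprove this first, since it shows the method in its plainest form:
once $t$ is large enough, the number of edges with congestion at least $t$
drops by half or more whenever $t$ grows by one.

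\subsection{Sum-bucket Games}

In a sum-bucket game, paths are grouped into buckets by length,
and only paths of the same bucket congest each other.
A player pays its congestion within its bucket, plus the largest length that the bucket allows.
The main result of Busch and Kannan~\cite[Theorem 4.6]{BK08} is
\begin{equation}
\label{eqn:original}
PoA = O\left(\frac{\C^*\cdot\D^*}{\C^*+\D^*}\cdot\lg^2 n\right),
\end{equation}
where $\C^*$ and $\D^*$ are the normalized congestion and length of an optimal routing.
We prove the stronger bound
$$
PoA \le 6\cdot\frac{\C^*\cdot\D^*+\lg n}{\C^*+\D^*}.
$$

The original proof has five parts.
It bounds the path lengths of highly congested players,
defines a map from edges to nonempty sets of edges,
iterates this map to find a set with small expansion,
averages over that set and over the buckets,
and finally separates the cases where congestion or length dominates.
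The length bound and the averaging over buckets each lose a factor $\lg n$.

Two observations let us replace all of this with one counting lemma.
\begin{itemize}
\item
Give every bucket its own copy of each edge, and charge the length of the bucket to that copy.
A player then pays exactly the cost of the most expensive copy that it uses.
Congestion and length become one quantity,
so there are no cases and there is no averaging over buckets.
\item
Count all the players, but only the copies whose bucket has length at most $\D^*$.
The optimal routing uses no other copies.
Moreover, {\em every} path uses at most $\D^*$ of them, since a longer path uses none.
Thus the count needs no bound on the lengths of the equilibrium paths.
\end{itemize}
The number of expensive copies now halves from one cost level to the next, as in max games,
and no expansion process is required.

\subsection{Related Work}

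Games in which a player pays for the worst edge of its path were studied by
Banner and Orda~\cite{BO07} and by Busch and Magdon-Ismail~\cite{BM09}.
The latter paper proves the bound $O(L+\log n)$ for congestion alone,
and introduces the expansion technique that~\cite{BK08} adapts.
Busch, Kannan and Vasilakos~\cite{BKV08,BKV12} continued this work with games on service classes.
To our knowledge, their bounds keep multiplicative logarithmic factors,
and no simpler proof of (\ref{eqn:original}) has appeared.
We did not have the full texts of~\cite{BKV08,BKV12},
so our step-by-step comparison is with~\cite{BK08}.

Counting the resources above each load level is a standard method for parallel links.
It is used by Czumaj and V\"ocking~\cite{CV07},
and for restricted links in~\cite{AART06,GLMM06}.
Our lower bound adapts the layered examples known from that setting.
The two counts that we compare,
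one in the equilibrium and one in the optimal routing,
have counterparts in~\cite{BM09,BK08}.
Our contribution is the choice of what to count, described in the two observations above.

\subsection*{Outline of Paper}

Section~\ref{section:definitions} fixes the notation,
and Section~\ref{section:max} treats max games.
Section~\ref{section:bucket}, which does not depend on Section~\ref{section:max},
treats sum-bucket games; the whole proof of the main theorem is in Section~\ref{section:anarchy}.
Section~\ref{section:conclusions} concludes.

\section{Definitions}
\label{section:definitions}

We follow the notation of~\cite{BK08}, and write $\lg$ for $\log_2$.
A {\em routing game} $\R=(\N,G,\paths)$ has players $\N=\{1,\ldots,N\}$
and a simple graph $G=(V,E)$, directed or not, with $n\ge 2$ nodes.
Player $i$ has a nonempty set $\paths_i$ of simple paths from its source to its destination,
each with at least one edge, and $\paths=\bigcup_i\paths_i$.
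The length $|p|$ of a path is its number of edges, and $L=\max_{p\in\paths}|p|$.
Thus $|E|\le n^2$ and $L<n$.

A {\em routing} $\p=[p_1,\ldots,p_N]$ selects a path $p_i\in\paths_i$ for every player.
The {\em congestion} of an edge is the number of players whose paths contain it.
Let $C_i$ be the largest congestion on $p_i$, and let $D_i=|p_i|$.
Put $C=\max_i C_i$ and $D=\max_i D_i$.

Each kind of game specifies player costs $pc_i(\p)$ and a social cost $SC(\p)$.
A routing is a {\em Nash-routing} if no player can lower its cost by changing only its own path.
A routing $\p^*=[p_1^*,\ldots,p_N^*]$ is {\em optimal} if it minimizes the social cost.
We fix any such routing and mark its parameters with a star.
The price of anarchy is the maximum of $SC(\p)/SC(\p^*)$ over the Nash-routings $\p$.

\section{Max Games}
\label{section:max}

A {\em max game} has $pc_i=\max(C_i,D_i)$ and $SC=\max(C,D)$.

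\begin{theorem}[Price of anarchy in max games]
\label{theorem:max}
Every Nash-routing $\p$ of a max game has $SC(\p)\le 2LC^*+2\lg n$.
Hence $PoA\le 2L+2\lg n$.
\end{theorem}

\begin{proof}
For an integer $t$, let $E_t$ be the set of edges with congestion at least $t$ in $\p$,
and let $\Pi_t$ be the set of players with cost at least $t$ in $\p$.
For $t>D^*$ we have
$$
t\,|E_t| \;\le\; L\,|\Pi_t| \;\le\; L\,C^*\,|E_{t-1}|.
$$
The first inequality holds because each edge of $E_t$ has at least $t$ users, all in $\Pi_t$,
and each player uses at most $L$ edges.
For the second, the path $p_i^*$ of each $i\in\Pi_t$ meets $E_{t-1}$,
since otherwise $i$ would gain by moving to it,
and each edge lies on at most $C^*$ paths of $\p^*$.

So $|E_t|\le|E_{t-1}|/2$ for $t\ge 2LC^*$.
As $|E|\le n^2$, the set $E_t$ is empty for $t=2LC^*+\lfloor 2\lg n\rfloor$.
The claims follow from $D\le L$ and $SC(\p^*)\ge C^*\ge 1$.
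\end{proof}

\section{Sum-bucket Games}
\label{section:bucket}

For $0\le k\le\lfloor\lg L\rfloor$, let $d_k=2^{k+1}-1$.
{\em Bucket} $k$ consists of the paths $p$ with $2^k\le|p|\le d_k$.
We call a pair $(e,k)$ of an edge and a bucket a {\em channel}.
There are at most $n^3$ channels.
A path $p$ of bucket $k$ {\em occupies} the channels $(e,k)$ with $e\in p$.
The {\em load} of a channel in a routing is the number of players whose paths occupy it.

The {\em normalized congestion} $\C_i$ of player $i$ is the largest load of a channel that $p_i$ occupies.
Its {\em normalized length} is $\D_i=d_k$, where $k$ is the bucket of $p_i$.
With $\C=\max_i\C_i$ and $\D=\max_i\D_i$,
the {\em sum-bucket game} of~\cite{BK08} has
$$
pc_i=\C_i+\D_i, \qquad SC=\C+\D.
$$
Define the {\em cost} of channel $(e,k)$ to be its load plus $d_k$.
All channels of a path have the same $k$, so in every routing
\begin{equation}
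\label{eqn:bottleneck}
pc_i=\mbox{the largest cost of a channel that $p_i$ occupies.}
\end{equation}

\subsection{Existence of Nash-routings in Sum-bucket Games}

The next result is~\cite[Theorem 4.2]{BK08}.
We include it only to show that the price of anarchy is well defined.
The proof is the lexicographic argument of~\cite{BM09,BK08}, written with a potential.

\begin{theorem}[Stability of sum-bucket games]
Every sum-bucket game has a Nash-routing.
\end{theorem}

\begin{proof}
Take a routing that minimizes $\sum_j (N+1)^{pc_j}$,
and suppose that player $i$ can lower its cost $z$ by a move.
Only channels of its new path become more expensive,
and by (\ref{eqn:bottleneck}) they end with cost at most $z-1$.
Hence $i$, and every player whose cost rises, ends with cost at most $z-1$.
Their new terms total at most $N(N+1)^{z-1}$, which is less than the old term of $i$ alone.
No other term grows, which contradicts minimality.
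\end{proof}

\subsection{Price of Anarchy in Sum-bucket Games}
\label{section:anarchy}

Fix a Nash-routing $\p$.
Call a channel $(e,k)$ {\em short} if $d_k\le\D^*$.
For an integer $t$, let $E_t$ be the set of short channels with cost at least $t$ in $\p$,
and let $\Pi_t$ be the set of all players with cost at least $t$ in $\p$.

\begin{lemma}
\label{lemma:count}
For every integer $t$,
$$
\mbox{\rm (a)}\quad |\Pi_t|\le\C^*\,|E_{t-1}|,
\qquad\qquad
\mbox{\rm (b)}\quad (t-\D^*)\,|E_t|\le\D^*\,|\Pi_t|.
$$
\end{lemma}

\begin{proof}
(a) If a player $i\in\Pi_t$ moves to $p_i^*$, it still pays at least $t$,
because $\p$ is a Nash-routing.
The move raises the cost of any channel by at most one.
So by (\ref{eqn:bottleneck}), $p_i^*$ occupies a channel whose cost in $\p$ is at least $t-1$.
All channels of $p_i^*$ are short, so this channel is in $E_{t-1}$.
Each channel is occupied by at most $\C^*$ players in $\p^*$, and (a) follows.

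(b) Count the pairs $(i,r)$ such that $r\in E_t$ and $p_i$ occupies $r$.
Each $r\in E_t$ is short, so it has load at least $t-\D^*$ and appears in at least that many pairs.
A player that appears in a pair belongs to $\Pi_t$, by (\ref{eqn:bottleneck}).
Its path occupies a short channel and thus has length at most $\D^*$,
so the player appears in at most $\D^*$ pairs.
\end{proof}

The main result follows by halving.

\begin{theorem}[Price of anarchy in sum-bucket games]
\label{theorem:main}
Every Nash-routing $\p$ of a sum-bucket game has $SC(\p)\le 6(\C^*\D^*+\lg n)$.
Hence
$$
PoA \;\le\; 6\cdot\frac{\C^*\D^*+\lg n}{\C^*+\D^*}
\;\le\; 12\cdot\frac{\C^*\D^*}{\C^*+\D^*}\cdot\lg n,
$$
and in particular {\rm (\ref{eqn:original})} holds.
\end{theorem}

\begin{proof}
For $t\ge 3\C^*\D^*$, Lemma~\ref{lemma:count} gives
$$
|E_t| \;\le\; \frac{\C^*\D^*}{t-\D^*}\,|E_{t-1}| \;\le\; \frac12\,|E_{t-1}|.
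$$
There are at most $n^3$ channels, so none remains after $\lfloor 3\lg n\rfloor+1$ halvings.
That is, $E_T$ is empty for $T=3\C^*\D^*+\lfloor 3\lg n\rfloor$.
By Lemma~\ref{lemma:count}(a), $\Pi_{T+1}$ is empty too, so every player pays at most $T$.
Therefore $\C\le T$ and $\D\le T$, and $SC(\p)\le 2T$.
The last inequality of the theorem holds because $\C^*\D^*\ge 1$ and $\lg n\ge 1$.
\end{proof}

\subsection{Tightness of the Bound}

We close with a family of games which shows that the short argument loses little.

\begin{theorem}
\label{theorem:lower}
Let $c\ge1$, $k\ge 2$, $d=d_k$ and $h\ge cd$ be integers.
There is a sum-bucket game with $\C^*=c$, $\D^*=d$ and
$n\le 2(h+1)^3\lceil h/(cd)\rceil^h$
that has a Nash-routing of social cost $h+d$.
\end{theorem}

\begin{proof}
A {\em block} is a path with $d$ edges, and different blocks share no nodes.
Start with one block of level $h$.
For $j=h,\ldots,1$, give each block of level $j$ its own $\lceil j/(cd)\rceil$ child blocks of level $j-1$.
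A block of level $j$ has $j$ players, who travel from its first node to its last node.
Assign each of them to an edge of a child block, with at most $c$ players per edge.
Each player has two strategies: its block, and a {\em detour} of length $d$.
The detour reaches the assigned edge in two steps, crosses it,
and reaches the destination in $d-3$ more steps.
Both connecting segments have new edges and new interior nodes.
Finally, add one separate block with $c$ players who have no other strategy.

Every available path has length $d$, and the separate block forces congestion at least $c$.
When all detours are taken, the congestion is exactly $c$.
Thus $\C^*=c$ and $\D^*=d$.

Now let every player use its block.
A player of level $j$ pays $j+d$.
On its detour it would join $j-1$ players on the assigned edge, and again pay $j+d$.
So this is a Nash-routing, and its social cost is $h+d$.

Each of the $h+1$ levels has at most $\lceil h/(cd)\rceil^h$ blocks.
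A block and its detours contribute at most $(h+1)(d+1)\le(h+1)^2$ nodes.
Adding the separate block gives the bound on $n$.
\end{proof}

For $h=cd$ we have $\lg n=O(cd)$,
so these games have $PoA=\Theta(cd/(c+d))$,
and Theorem~\ref{theorem:main} is tight for them up to a constant factor.
For fixed $c$ and $d$ and growing $h$ we have $\lg n=O(h\log h)$,
so $PoA=\Omega(\log n/\log\log n)$.
Thus the term $\lg n$ cannot be lowered by more than a factor $O(\log\log n)$.

\section{Conclusions}
\label{section:conclusions}

A sum-bucket game is a bottleneck game on channels,
and the short channels alone control the cost of its equilibria.
This reduces the theorem of Busch and Kannan to two double counts,
and replaces the factor $\lg^2 n$ by an additive $\lg n$ in the social cost.
The proof says nothing about the number of improving moves needed to reach an equilibrium.
It would be interesting to know whether natural dynamics reach
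social cost $O(\C^*\D^*+\log n)$ in polynomially many moves.

\end{document}
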